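\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\lang}{\mathcal{L}_{\ldm}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\ax}[1]{(\mathsf{#1})}
\renewcommand{\thesection}{\Alph{section}}

\begin{document}

\title{A Short Completeness Proof for Basic STIT Logic over Temporal Kripke Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Basic STIT Logic}
\institute{}
\maketitle

\begin{abstract}
This note concerns a theorem of van Berkel and Lyon \cite{BerLyo19,BerLyo19App}: the basic STIT logic $\ldm$, with finitely many agents, is strongly complete for irreflexive temporal Kripke STIT frames. It gives a simpler proof, in which every canonical world is followed by a chain of one-world moments. The conditions linking time and choice then become immediate, and no result of modal logic has to be assumed.
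\end{abstract}

\section{Completeness of $\ldm$}\label{Completeness}

We show that every $\ldm$-consistent set is satisfiable on one of Lorini's $\tstit$ frames \cite{Lor13}. This is Theorem~2 of \cite{BerLyo19}, proved in \cite{BerLyo19App}. After fixing the logic and its frames, we define one model, check the frame conditions, and obtain the theorem from a truth-lemma.

The domain and temporal order of our model are those of \cite{BerLyo19App}. Its initial level is the usual canonical model, which we treat by streamlined versions of the usual arguments \cite{BlaRijVen01,BelPerXu01,BerLyo19App}. The main change is that distinct worlds on later levels never share a moment. This adapts a device familiar from branching-time semantics, where each world is given a history of its own (see \cite{Olk15}, and cf.\ \cite{BelPerXu01,HerSch08}). Section~\ref{Comparison} describes what is saved.

\begin{definition}[The Logic $\ldm$ \cite{BelPerXu01,BerLyo19}]
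Fix $Ag = \{1,\dots,n\}$ with $n \geq 1$, and variables $p \in \{p_{1},p_{2},\dots\}$. Throughout, $i$ ranges over $Ag$ and $\alpha$ over $\{\Box\} \cup Ag$; for $\alpha = \Box$, the symbols $[\alpha]$ and $\lb \alpha \rb$ stand for $\Box$ and $\Diamond$. The formulae of $\lang$ are
\[
\phi ::= p \mid \overline{p} \mid \phi \land \phi \mid \phi \lor \phi \mid [\alpha]\phi \mid \lb \alpha \rb \phi .
\]
The negation $\overline{\phi}$ exchanges $p$ with $\overline{p}$, $\land$ with $\lor$, and $[\alpha]$ with $\lb\alpha\rb$. We abbreviate $\overline{\phi} \lor \psi$ by $\phi \to \psi$, and $p_{1} \land \overline{p_{1}}$ by $\bot$. The \emph{theorems} of $\ldm$ are generated by modus ponens and necessitation (from $\phi$ infer $\Box\phi$) from all instances of classical tautologies\footnote{In \cite{BerLyo19} these are derived from three standard schemes. The duality axioms $[\alpha]\phi \lor \lb\alpha\rb\overline{\phi}$ listed there are instances of $\psi \lor \overline{\psi}$.} and of the following schemes:
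\[
\begin{array}{ll@{\qquad}ll}
\ax{K} & [\alpha](\phi \to \psi) \to ([\alpha]\phi \to [\alpha]\psi) & \ax{T} & [\alpha]\phi \to \phi \\[2pt]
\ax{5} & \lb\alpha\rb\phi \to [\alpha]\lb\alpha\rb\phi & \ax{br} & \Box\phi \to [i]\phi \\[2pt]
\ax{IOA} & \bigwedge_{i} \Diamond [i]\phi_{i} \to \Diamond \bigwedge_{i} [i]\phi_{i} & &
\end{array}
\]
We write $\Theta \vdash \phi$ if $\phi$ follows from theorems and members of $\Theta$ by modus ponens.
\end{definition}

\begin{definition}[$\tstit$ Frames and Models \cite{Lor13,BerLyo19}]
A \emph{$\tstit$ frame} consists of a non-empty set $W$, equivalence relations $\R_{\Box}$, $\R_{1},\dots,\R_{n}$, $\R_{Ag}$ on $W$, a transitive and serial relation $\R_{\g}$ on $W$, and its converse $\R_{\h}$, subject to:
\begin{description}
\item[(C1)] $\R_{i} \subseteq \R_{\Box}$ for every $i$;
\item[(C2)] $\bigcap_{i} \R_{i}(x_{i}) \neq \emptyset$ whenever $x_{1},\dots,x_{n}$ are pairwise $\R_{\Box}$-related;
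\item[(C3)] $\R_{Ag} = \bigcap_{i} \R_{i}$;
\item[(C4)] $\R_{\g}xy$ and $\R_{\g}xz$ imply $\R_{\g}yz$, $y = z$, or $\R_{\g}zy$;
\item[(C5)] $\R_{\h}xy$ and $\R_{\h}xz$ imply $\R_{\h}yz$, $y = z$, or $\R_{\h}zy$;
\item[(C6)] $\R_{\g} \circ \R_{\Box} \subseteq \R_{Ag} \circ \R_{\g}$;
\item[(C7)] $\R_{\g} \cap \R_{\Box} = \emptyset$.
\end{description}
Here $\R(x) = \{y \mid \R xy\}$, and composition is read from left to right. The classes of $\R_{\Box}$ are called \emph{moments}. A \emph{$\tstit$ model} adds a set $V(p) \subseteq W$ for each variable $p$. At a world $x$, $p$ is true iff $x \in V(p)$, $\overline{p}$ is true iff $x \notin V(p)$, the connectives $\land$ and $\lor$ are classical, and $[\alpha]\phi$ (resp.\ $\lb\alpha\rb\phi$) is true iff $\phi$ is true at every (resp.\ some) world of $\R_{\alpha}(x)$.
\end{definition}

\begin{definition}[Consistent Set, MCS]
A set $\Theta \subseteq \lang$ is \emph{consistent} if $\Theta \nvdash \bot$. An \emph{MCS} is a consistent set that is maximal under inclusion. For an MCS $w$, we put $w/\alpha = \{\phi \mid [\alpha]\phi \in w\}$.
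\end{definition}

By propositional logic, an MCS is closed under $\vdash$ and contains exactly one of $\phi$ and $\overline{\phi}$ for each $\phi$. We use these two facts without further mention.

\begin{lemma}[Lindenbaum's Lemma]\label{Lindenbaum}
$\Theta \vdash \phi$ iff $\phi$ belongs to every MCS that includes $\Theta$. In particular, each consistent set is included in an MCS.
\end{lemma}

\begin{proof}
From left to right, use closure under $\vdash$. If $\Theta \nvdash \phi$, then $\Theta \cup \{\overline{\phi}\}$ is consistent. As derivations are finite, Zorn's lemma extends it to an MCS, which omits $\phi$. For the last claim, take $\phi = \bot$. \qed
\end{proof}

\begin{lemma}\label{Closure}
For every MCS $w$, we have $w/\alpha \vdash \phi$ iff $\phi \in w/\alpha$.
\end{lemma}

\begin{proof}
The set $w/\alpha$ contains all theorems by necessitation and $\ax{br}$, and it is closed under modus ponens by $\ax{K}$. \qed
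\end{proof}

\begin{definition}[Canonical Model with Deterministic Future]\label{Model}
The worlds of $M$ are the pairs $w^{j} = (w,j)$, where $w$ is an MCS and $j \in \mathbb{N} = \{0,1,\dots\}$ is the \emph{level}. We set:
\begin{itemize}
\item $\R_{\alpha}(w^{0}) = \{u^{0} \mid w/\alpha \subseteq u\}$, and $\R_{\alpha}(w^{j}) = \{w^{j}\}$ for $j > 0$;
\item $\R_{Ag} = \bigcap_{i} \R_{i}$;
\item $\R_{\g}(w^{j}) = \{w^{k} \mid k > j\}$, with $\R_{\h}$ the converse of $\R_{\g}$;
\item $V(p) = \{w^{j} \mid p \in w\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{Is_Model}
$M$ is a $\tstit$ model.
\end{lemma}

\begin{proof}
Erasing all modalities turns theorems into tautologies, so $\emptyset$ is consistent and $M$ has a world by Lemma~\ref{Lindenbaum}. A world of positive level is $\R_{\alpha}$-related, in either direction, just to itself. Hence the first three items below need checking only on level $0$.

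\begin{description}

\item[Equivalence.] By $\ax{T}$ we have $w/\alpha \subseteq w$, so $\R_{\alpha}$ is reflexive. It remains to see that it is Euclidean. Let $w/\alpha \subseteq u$ and $w/\alpha \subseteq v$. If $[\alpha]\phi \notin w$, then $\ax{5}$ gives $\lb\alpha\rb\overline{\phi} \in w/\alpha \subseteq u$, so $[\alpha]\phi \notin u$. Thus $u/\alpha \subseteq w/\alpha \subseteq v$.

\item[(C1)] By $\ax{br}$ we have $w/\Box \subseteq w/i$, so $w/i \subseteq u$ implies $w/\Box \subseteq u$.

\item[(C2)] Let $u_{1},\dots,u_{n}$ be MCSs with $u_{1}/\Box \subseteq u_{i}$ for all $i$. We need an MCS that includes $\bigcup_{i} (u_{i}/i)$. If there is none, this union is inconsistent by Lemma~\ref{Lindenbaum}. Each $u_{i}/i$ is non-empty and closed under conjunction by Lemma~\ref{Closure}, so there are $\phi_{i} \in u_{i}/i$ with $\vdash \bigwedge_{i} \phi_{i} \to \bot$. Put $\chi = \bigwedge_{i} [i]\phi_{i}$. By $\ax{T}$ and necessitation, $\vdash \Box\overline{\chi}$, whence $\Diamond\chi \notin u_{1}$. By $\ax{IOA}$, $\Diamond[i]\phi_{i} \notin u_{1}$ for some $i$. Then $\overline{[i]\phi_{i}} \in u_{1}/\Box \subseteq u_{i}$, contrary to $\phi_{i} \in u_{i}/i$.

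\item[(C3)] This is the definition of $\R_{Ag}$, which is therefore an equivalence relation too.

\item[(C4), (C5)] Under $\R_{\g}$, the worlds form a disjoint union of copies of $(\mathbb{N},<)$. This gives both conditions, as well as transitivity and seriality.

\item[(C6), (C7)] If $\R_{\g}xy$, then $x \neq y$ and the moment of $y$ is $\{y\}$. This gives (C7), and also $\R_{\g} \circ \R_{\Box} = \R_{\g}$. Since $\R_{Ag}$ is reflexive, (C6) follows. \qed

\end{description}
\end{proof}

\begin{lemma}[Truth-Lemma]\label{Truth}
Let $w$ be an MCS and $\phi \in \lang$. Then $M, w^{0} \models \phi$ iff $\phi \in w$.
\end{lemma}

\begin{proof}
We use induction on the number of binary connectives and modalities in $\phi$. Passing from $\phi$ to $\overline{\phi}$ preserves this number and negates both sides of the claim, so it suffices to treat variables, conjunctions and boxes. The first two cases are immediate. For boxes,
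\[
\begin{array}{r@{\quad}c@{\quad}l@{\quad}l}
M, w^{0} \models [\alpha]\psi & \text{iff} & \psi \in u \text{ for every MCS } u \supseteq w/\alpha & \text{(induction)} \\[2pt]
& \text{iff} & w/\alpha \vdash \psi & \text{(Lemma~\ref{Lindenbaum})} \\[2pt]
& \text{iff} & [\alpha]\psi \in w & \text{(Lemma~\ref{Closure})},
\end{array}
\]
as required. \qed
\end{proof}

\begin{theorem}[Strong Completeness]\label{Main}
Let $Ag$ be finite and non-empty. Every consistent set $\Sigma \subseteq \lang$, finite or infinite, is true at some world of a $\tstit$ model.
\end{theorem}

\begin{proof}
Lemma~\ref{Lindenbaum} gives an MCS $w \supseteq \Sigma$. By Lemmas~\ref{Is_Model} and~\ref{Truth}, $M$ is a $\tstit$ model and all of $\Sigma$ is true at $w^{0}$. \qed
\end{proof}

\section{Comparison with Earlier Proofs}\label{Comparison}

Condition (C6) bounds later moments only from above: $w^{j}$ and $u^{j}$, with $j > 0$, may share a moment only if $\R_{Ag}w^{0}u^{0}$. The model of \cite{BerLyo19App} attains this bound, by copying the joint choices of level $0$ onto every later level. That takes a second, ``future'' pre-canonical model, two lemmas about levels (Lemmas~2 and~3 there), separate arguments on positive levels for the equivalence properties, (C1) and (C2), and a transfer between levels for (C6). Definition~\ref{Model} uses the least relation that reflexivity allows, and none of these steps is needed. The infinite chains are kept because the frame conditions demand them: distinct worlds of a moment have disjoint futures by (C5) and (C7), and these futures are infinite since $\R_{\g}$ is serial, transitive and irreflexive.

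On level $0$, the proof in \cite{BerLyo19App} quotes four results from \cite{BlaRijVen01}: the description of the canonical relations by diamonds, the existence lemma, the equivalence properties, and the truth-lemma. Here Lemma~\ref{Closure}, together with Lindenbaum's lemma, replaces the first two, and the other two are proved. Our argument for (C2) rests on the same idea as the one there, but it finds the contradiction among $u_{1},\dots,u_{n}$, without constructing an auxiliary world. The derivation of an $\xstit$ axiom that also appears in \cite{BerLyo19App} plays no part in the completeness theorem, and we do not treat it.

Other known results lead towards Theorem~\ref{Main} by longer routes. Sahlqvist's theorem gives completeness for atemporal frames \cite{BalHerTro08,BerLyo19}, after which time must still be added. Xu's theorem \cite[Ch.~17]{BelPerXu01} itself rests on a canonical model, and it yields branching-time models that must still be converted into serial relational ones (see \cite{CiuLor18} on how these semantics are related). Lorini's completeness theorem \cite{Lor13} yields derivations in the larger system $\tstit$, so it would have to be combined with a proof that this system is conservative over $\ldm$. Section~\ref{Completeness} uses none of these results.

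\end{document}
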